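# The Cost of Conditioning Credal Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sum-product network can be conditioned on evidence without growing. We show that this fails for credal sum-product networks, already for those obtained by ε-contamination with any fixed ε. Every posterior credal set is within total variation distance 1/2 of a network of linear size. We construct networks of quadratic size for which any smaller constant error requires size exponential in the number of variables. For tree-shaped networks, an exact representation of the posterior can also require exponential size. Error δ is then achievable with size polynomial in the original size, in 1/δ and in the logarithm of the inverse lower probability of the evidence. If the result must again be tree-shaped, however, even error 1/1000 can require exponential size. The lower bounds use no complexity assumptions, and allow the approximating network arbitrary convex sets of local weights.

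*Keywords:* Sum-product networks, credal sets, conditioning, knowledge compilation, lower bounds.

## 1. Introduction

Conditioning is among the most basic operations on a tractable model. All the languages in the knowledge compilation map of Darwiche and Marquis support it in polynomial time [3]. In a Sum-Product Network (SPN), one substitutes the evidence and renormalizes the weights of each sum node, as shown by Peharz et al. [13]. The posterior is again an SPN, so every algorithm available before the observation remains available after it.

Mauá, Conaty, Cozman, Poppenhaeger and de Campos [10] introduced *Credal Sum-Product Networks* (CSPNs), where the weights of each sum node range over a convex set. They showed that upper and lower probabilities of assignments take polynomial time in every CSPN with polytopes as local sets. Their algorithm for conditional inference is more limited, as it needs a tree-shaped network and a single query variable. The precise case suggests a way to remove both limitations: represent the posterior by another CSPN, perhaps approximately and after expensive preprocessing, and run the unconditional algorithm on it.

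In this work, we determine how far that approach can go. Table 1 gives the worst-case size of a CSPN that represents the posterior. An explicit table has size $2^{O(n)}$ in our examples, so the exponential bounds are optimal up to the constant in the exponent. The threshold 1/2 is exact.

| Original network | Network for the posterior | Error | Size |
|---|---|---|---|
| any | any | $1/2$ | linear (Proposition 1) |
| any | any | any constant below $1/2$ | $2^{\Omega(n)}$ (Theorem 1) |
| tree-shaped | any | $\delta\ge0$ | $\Omega(\min\{2^n,1/\delta\})$ (Theorem 2) |
| tree-shaped | any | $\delta>0$ | $\mathrm{poly}(s,1/\delta,\log(1/p))$ (Theorem 3) |
| tree-shaped | tree-shaped | $1/1000$ | $2^{\Omega(n)}$ (Theorem 4) |

Table 1: The cost of conditioning. Error is Hausdorff distance in total variation, $s$ is the original size, and $p$ is the lower probability of the evidence. The lower bounds use ε-contaminated networks with $O(n)$ variables and size $O(n^2)$.

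Separately specified sets of probabilities are known to be closed under conditioning along the order in which they are specified, but not in general; see Epstein and Schneider [6]. This says nothing about size, since the posterior might fit a different small structure. The closest results on CSPNs concern running time. Credal dominance is coNP-hard [10], and Montalván Hernández et al. [12] give further hardness results and algorithms beyond trees. Mattei et al. [9] and Wijk et al. [15] obtain outer bounds from credal circuits. Hardness results can exclude small representations only under complexity assumptions, and only when the local sets have short descriptions. Unconditional size bounds are known for precise SPNs [8], but they rest on a single distribution being hard to represent. Here, the posterior for each choice of weights has a small SPN.

Our first proof builds on the use of linear codes and expanders against decomposable circuits [2, 4, 5]. The usual argument finds one rectangle that contains a forbidden assignment. That is not enough here, because the rectangle may carry negligible probability. We instead find one forbidden assignment that almost all of the probability can be made to follow.

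Section 2 reviews CSPNs, and Section 3 sets up the problem. We treat general networks in Section 4, tree-shaped networks in Section 5, and tree-shaped posteriors in Section 6. Section 7 concludes.

## 2. Credal Sum-Product Networks

We follow the conventions of [10]. All variables take finitely many values. An SPN is a rooted acyclic directed graph of sum and product nodes, whose leaves are indicators $[X_i=a]$. The *scope* of a node is the set of variables below it. The children of a sum node have equal scopes, and those of a product node have disjoint scopes.

A CSPN $T$ attaches to each sum node $v$ a nonempty closed convex set $\mathcal C_v$ of probability vectors on its outgoing arcs. A choice $\mathbf w$ of one vector from each set defines a distribution $P^v_{\mathbf w}$ at each node $v$, and a distribution $P_{\mathbf w}$ at the root. We write $K(T)$ for the convex hull of the distributions $P_{\mathbf w}$. Taking the hull changes no upper or lower expectation.

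The *size* $|T|$ is the number of nodes and arcs. The sets $\mathcal C_v$ are not charged for, which only strengthens the lower bounds. A network is *tree-shaped* if no internal node has two parents. At the cost of tripling the size, we can give every product node exactly two children; this preserves $K(T)$ and tree shape.

The *ε-contamination* of an SPN replaces each weight vector $u$ by the set of vectors $(1-\epsilon)u+\epsilon u'$, where $u'$ is any probability vector. We call $u$ the *nominal* weights. Throughout, $\epsilon\in(0,1)$ is arbitrary but fixed, and implicit constants may depend on it.

Given nonnegative values $\lambda$ for the leaves, define

$$
V_v(\lambda)=\begin{cases}
\lambda_v & \text{if } v \text{ is a leaf},\\
\prod_j V_j(\lambda) & \text{if } v \text{ is a product node},\\
\max_{w\in\mathcal C_v}\sum_j w_jV_j(\lambda) & \text{if } v \text{ is a sum node},
\end{cases}
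$$

where $j$ ranges over the children of $v$. The following fact underlies Theorem 1 of [10].

**Lemma 1.** *The maximum over $\mathbf w$ of the value of node $v$ at $\lambda$ is $V_v(\lambda)$. A single $\mathbf w$ attains these maxima at all nodes.*

*Proof.* The value of a node is nondecreasing in the values of its children, so $V_v$ is an upper bound by induction. Choosing a maximizer in the recursion at each sum node attains it. □

For a complete or partial assignment $b$, we write $V_v(b)$ when $\lambda$ is 0 at the leaves that contradict $b$ and 1 elsewhere. This is the upper probability at $v$ of the part of $b$ within its scope. At the root of $T$ we write $V_T(b)$.

## 3. Posterior Credal Sets

Let $S$ be a CSPN over unobserved variables $X$ and evidence variables $E$. We only consider evidence $e$ with $p=\min_{\mathbf w}P_{\mathbf w}(e)>0$. The *posterior* $K(S|e)$ is the convex hull of the distributions $P_{\mathbf w}(X|e)$. Equivalently, it consists of the conditionals of the members of $K(S)$.

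A CSPN $T$ over $X$ has *error at most* $\delta$ if each member of $K(T)$ is within total variation distance $\delta$ of a member of $K(S|e)$, and vice versa. The upper probabilities of any event then differ by at most $\delta$. We call $T$ an *outer approximation* if $K(T)\supseteq K(S|e)$. Taking convex hulls cannot increase the error, so our lower bounds also hold if the nonconvex sets are compared instead.

Three representations are always available.

**Proposition 1.** *Let $X=(X_1,\dots,X_n)$. The posterior has an exact representation of size $O(n\prod_i|X_i|)$, an outer approximation of size $O(\sum_i|X_i|)$, and a representation with error at most $1/2$ of size $O(|S|+\sum_i|X_i|)$.*

*Proof.* For the first, use a sum node with one child per assignment and local set $K(S|e)$. For the second, multiply $n$ univariate sum nodes with unrestricted weights. The credal set of this *vacuous* network contains all point masses, hence all distributions.

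For the third, fix any weights and let $P_0$ be their posterior, which has an SPN no larger than $S$. Mix it with the vacuous network, with precise weights $(1/2,1/2)$. Each resulting distribution is within $1/2$ of $P_0$, and each $P\in K(S|e)$ is within $1/2$ of $(P_0+P)/2$. □

In all our examples the evidence variables are binary, and $e$ sets them to 1. The examples are assembled from the following component.

**Lemma 2.** *Let $c(0),c(1)\in(0,\epsilon]$. There is a tree-shaped ε-contaminated SPN over two variables $X_i,E_i$, of size $O(1+\log(1/\min_a c(a)))$, for which the vector $q(a)=P_{\mathbf w}(X_i=a,E_i=1)$, $a\in\{0,1\}$, ranges exactly over*

$$
q\ge0,\qquad \frac{q(0)}{c(0)}+\frac{q(1)}{c(1)}\le1. \tag{1}
$$

*Proof.* For each $a$, write $c(a)/\epsilon=\epsilon^dr$ with an integer $d\ge0$ and $r\in(\epsilon,1]$. Start with a sum of $[E_i=1]$ and $[E_i=0]$ that has nominal weight $(r-\epsilon)/(1-\epsilon)$ on the former. Stack $d$ sum nodes above it, each with nominal weight 0 on the preceding node and 1 on $[E_i=0]$. The result $L_a$ gives $E_i=1$ upper probability $c(a)/\epsilon$.

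Now take the sum of $[X_i=0]\times L_0$, $[X_i=1]\times L_1$ and $[X_i=0]\times[E_i=0]$, with nominal weights $(0,0,1)$. The first two weights range over all nonnegative pairs with sum at most $\epsilon$, which gives (1). □

We call this network a *selector* for $X_i$ with *caps* $c(0),c(1)$, and write $|q|=q(0)+q(1)$. It *selects* $a$ when $q(a)=c(a)$ and $q(1-a)=0$. Each selector has its own evidence variable.

The zero nominal weights are only a convenience. As $p>0$, the posterior depends continuously on the nominal weights. All our lower bounds therefore hold with positive nominal weights, at an arbitrarily small loss in the error.

## 4. General Networks

Our main result is that the last two constructions of Proposition 1 cannot be improved in the worst case without an exponential increase in size.

**Theorem 1.** *For every $\gamma\in(0,1/2)$ there are constants $c>0$ and $k$ such that the following holds for all large $n$. There is an ε-contaminated SPN $S$ of size $O(n^2)$ over $O(n)$ binary variables, with evidence $e$, such that for every CSPN $T$ of size at most $2^{cn}$:*

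*(i) some assignment has upper probabilities under $K(T)$ and $K(S|e)$ that differ by at least $1/2-\gamma$;*

*(ii) if $T$ is an outer approximation, then some assignment to $k+2$ variables has upper probability at least $1-\gamma$ under $K(T)$ and at most $\gamma$ under $K(S|e)$.*

The idea is that conditioning lets a network test many constraints at once. Each way of violating a constraint has its own branch, and that branch takes over the posterior when the shared selectors commit the violation. We then show that a small CSPN without evidence cannot enforce all the constraints.

Put $\beta=\gamma/2$ and $\alpha=\beta/8$, and fix an even $k>4/\alpha^2$. For all large $n$ there is a simple $k$-regular graph on $\{1,\dots,n\}$ whose nontrivial eigenvalues are at most $2\sqrt k$ in absolute value [7]. By the expander mixing lemma [1], there are at least $k|A||B|/n-2\sqrt{k|A||B|}$ adjacent pairs in $A\times B$, for any vertex sets $A$ and $B$. Write $N(j)$ for the set of neighbors of $j$. It follows that

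$$
\text{any set of at least }\alpha n\text{ vertices meets all but at most }\alpha n\text{ of the sets }N(j). \tag{2}
$$

Extend each $u\in\{0,1\}^n$ by the parities $u_{n+j}=\bigoplus_{i\in N(j)}u_i$. The unobserved variables are $Z$ and $X_{i,a}$, for $1\le i\le2n$ and $a\in\{0,1\}$. Let $x(u)$ be the complete assignment with $Z=0$ in which $X_{i,a}=1$ exactly when $u_i=a$.

A *conflict* is a set of variables $I=\{X_{i,a_i}: i\in N(j)\cup\{n+j\}\}$, for some $j$, with $\sum_i a_i$ odd. There are $m=n2^k$ conflicts, and each $x(u)$ sets some variable of each conflict to 0. Let $b_I$ be the partial assignment that sets the variables of $I$ to 1 and $Z$ to 0.

**Lemma 3.** *There is an ε-contaminated SPN of size $O(n^2)$ whose posterior gives every $x(u)$ upper probability at least $1-\beta$, and every $b_I$ upper probability at most $\beta$.*

*Proof.* Let $\Lambda=4m/\beta^2$. Give each $X_{i,a}$ one selector with caps $c_0=\epsilon$ and $c_1=\epsilon/\Lambda$. The root is a sum node with the following children, which share the selectors.

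- The *main branch* is the product of $[Z=0]$ and all selectors.
- The *branch of a conflict* $I$ is the product of $[Z=1]$, the selectors of the variables outside $I$, and indicators setting the variables of $I$ and their evidence variables to 1.
- The *default branch* is the product of indicators setting all variables to 1.

Put $\theta=c_1^{k+1}/\beta$ and $\theta_0=\beta c_1^{4n}/4$. Each conflict branch has nominal weight $\theta/(1-\epsilon)$, the default branch has $\theta_0/(1-\epsilon)$, and the main branch has the remainder. This is possible for large $n$, since $m\theta+\theta_0\to0$. The size is $O(n^2)$, and $p\ge\theta_0>0$.

For any weights, let $D$ be the product of $|q|$ over the selectors outside $I$. Then $P_{\mathbf w}(b_I,e)\le c_1^{k+1}D$, while the branch of $I$ contributes mass at least $\theta D$. Hence

$$
P_{\mathbf w}(I=\mathbf 1,Z=0,e)\le\beta\,P_{\mathbf w}(I=\mathbf 1,Z=1,e), \tag{3}
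$$

which proves the second claim.

For the first, let every selector select its value in $x(u)$, and let $W\ge c_1^{4n}$ be the product of the selected caps. Put the contamination of the root on the main branch, whose weight is then at least $1/2$. That branch contributes at least $W/2$ to $P_{\mathbf w}(e)$, all of it on $x(u)$. Every conflict has a selector that selects 0, so its branch contributes at most $\theta W/(c_0c_1^k)=W/(\beta\Lambda)$. The conflict branches and the default branch thus contribute at most $\beta W/2$ in total. It follows that $P_{\mathbf w}(x(u)|e)\ge1/(1+\beta)\ge1-\beta$. □

**Lemma 4.** *There is $c>0$ such that, for large $n$, every CSPN $T$ over the unobserved variables with $|T|\le2^{cn}$ satisfies*

$$
\max_I V_T(b_I)\ \ge\ (1-\beta)\min_u V_T(x(u)).
$$

*Proof.* Make the product nodes binary. Define $\kappa>0$ by $(1-2^{-k})^{\alpha/k^2}=2^{-2\kappa}$, and take $0<c<\min\{\kappa,\alpha^2/2\}$.

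*Choosing a string.* For each node $v$, let $U_v$ consist of the $\lceil2^{(1-\kappa)n}\rceil$ strings $u\in\{0,1\}^n$ with the largest values of $V_v(x(u))$, breaking ties arbitrarily. Call $j$ *poor* at $v$ if some pattern on $N(j)$ occurs in no string of $U_v$.

At most $\alpha n$ indices are poor at $v$. Indeed, each neighborhood meets at most $k^2$ neighborhoods, so otherwise there would be at least $\alpha n/k^2$ poor indices with disjoint neighborhoods. This would give $|U_v|\le2^n(1-2^{-k})^{\alpha n/k^2}=2^{(1-2\kappa)n}$, a contradiction.

Given $u$, let $o_1(v)$ count the indices $i\le n$ for which $X_{i,u_i}$ is outside the scope of $v$. Let $o_0(v)$ count those for which $X_{i,1-u_i}$ is outside it. For uniform $u$, the difference $o_0(v)-o_1(v)$ is a sum of $n$ independent mean-zero terms in $[-1,1]$. By Hoeffding's inequality, it exceeds $\alpha n$ with probability at most $\exp(-\alpha^2n/2)$. A union bound over the at most $3\cdot2^{cn}$ nodes yields a string $u$ with

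$$
u\notin U_v\quad\text{and}\quad o_0(v)\le o_1(v)+\alpha n\qquad\text{for every }v. \tag{4}
$$

Fix this $u$, and put $x=x(u)$.

*Choosing the conflicts.* For each of the $nk$ pairs $(j,i)$ with $i\in N(j)$, let $b_{ji}$ set $Z=0$, $X_{i,1-u_i}=1$, and $X_{h,u_h}=1$ for all $h\in N(j)\cup\{n+j\}$ other than $i$. This is one of the assignments $b_I$. It disagrees with $x$ only at $X_{i,1-u_i}$, which we call its *flipped variable*. Therefore

$$
V_v(b_{ji})\ge V_v(x) \tag{5}
$$

whenever the flipped variable is outside the scope of $v$.

Call $v$ *narrow* if $o_1(v)\ge\alpha n$, and *wide* otherwise. We claim that at a narrow node, (5) holds for all but a fraction $3\alpha$ of the pairs. Let $M$ be the set of indices counted by $o_1(v)$. Discard the pairs for which $j$ is poor, those for which $N(j)\cap M=\emptyset$, and those for which $N(j)\cap M=\{i\}$. By the bound on poor indices and by (2), these make up fractions at most $\alpha$, $\alpha$ and $1/k\le\alpha$.

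For a remaining pair, pick $h\in N(j)\cap M$ with $h\ne i$. Since $j$ is not poor, some $u'\in U_v$ differs from $u$, within $N(j)$, exactly at $i$ and $h$. Then $u'_{n+j}=u_{n+j}$. So $x(u')$ agrees with $b_{ji}$ except at $X_{h,u_h}$, which is outside the scope of $v$. As $u\notin U_v$, we get $V_v(b_{ji})\ge V_v(x(u'))\ge V_v(x)$. This proves the claim.

*Propagating to the root.* Let $R_v$ be the average of $\min\{V_v(b_{ji}),V_v(x)\}$ over all pairs. We show by induction that every wide node satisfies

$$
R_v\ge\Big(1-8\alpha+\frac{o_0(v)}n\Big)V_v(x). \tag{6}
$$

Leaves are narrow, so there are three cases.

If $v$ is a sum node, its children $t$ have the same scope and satisfy (6). Let $w$ attain the maximum that defines $V_v(x)$. For every pair,

$$
\min\{V_v(b_{ji}),V_v(x)\}\ge\sum_t w_t\min\{V_t(b_{ji}),V_t(x)\},
$$

and (6) follows by averaging.

If $v$ is a product of two narrow nodes, then (5) holds at both children for all but a fraction $6\alpha$ of the pairs. This implies (6), because $o_0(v)\le2\alpha n$ by (4).

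Finally, let $v$ be the product of a wide node $v'$ and a node $v''$. Each $i$ occurs in exactly $k$ pairs. So the flipped variable lies in the scope of $v''$ for a fraction $\phi=(o_0(v')-o_0(v))/n$ of the pairs, and (5) holds at $v''$ for the others. Hence $R_v\ge V_{v''}(x)\,(R_{v'}-\phi V_{v'}(x))$, and (6) follows from the same inequality at $v'$.

The root is wide. By (6), some pair has $V_T(b_{ji})\ge(1-8\alpha)V_T(x)=(1-\beta)V_T(x)$. □

*Proof of Theorem 1.* Take the network of Lemma 3. If all upper probabilities of assignments are correct to within $\delta$, then Lemma 4 gives $\beta+\delta\ge(1-\beta)(1-\beta-\delta)\ge1-2\beta-\delta$. Hence $\delta\ge1/2-3\beta/2\ge1/2-\gamma$. If $T$ is an outer approximation, Lemma 4 gives a conflict with $V_T(b_I)\ge(1-\beta)^2\ge1-\gamma$. □

This loss affects classification. A value $z$ of a class variable $Z$ *credally dominates* $z'$ given an observation $y$ if $P(z,y)>P(z',y)$ throughout the credal set [10].

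**Corollary 1.** *In the setting of Theorem 1, every outer approximation $T$ of size at most $2^{cn}$ admits a further observation of $k+1$ variables given which $Z=1$ credally dominates $Z=0$ in $K(S|e)$, but not in $K(T)$.*

*Proof.* Observe $I=\mathbf 1$ for the conflict found in part (ii). The right side of (3) is positive because of the default branch, so dominance holds in the posterior. It fails in $K(T)$, since $V_T(b_I)>1/2$. □

## 5. Tree-Shaped Networks

The previous example relies on shared selectors. Without sharing, conditioning still couples the weights of a sum node to the choices made below it, because those choices affect the likelihood of the evidence. An exact representation may then need a separate node for each value of that likelihood.

**Theorem 2.** *For all large $n$ there is a tree-shaped ε-contaminated SPN of size $O(n)$ and constant height, with $n$ ternary unobserved variables and evidence $e$, such that every CSPN with error at most $\delta\ge0$ has size $\Omega(1/(\delta+2^{-n}))$.*

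*Proof.* Let $X_i$ take values in $\{0,1,\bot\}$. Put $f_i(0)=1$, $f_i(1)=1+2^{-i}$, $f_i(\bot)=0$ and $f(x)=\prod_if_i(x_i)$. Then $1\le f(y)<3$ for $y\in\{0,1\}^n$. Give $X_i$ a selector with caps $\epsilon/f_i(0)$ and $\epsilon/f_i(1)$.

The root is a sum of two products. One multiplies the selectors. The other multiplies the indicators $[X_i=\bot]$ and $[E_i=1]$, and has nominal weight $\theta/(1-\epsilon)$, where $\theta/(1-\theta)=\epsilon^n$. By (1),

$$
\sum_xf(x)P_{\mathbf w}(x,e)\le(1-\theta)\epsilon^n=\theta\le P_{\mathbf w}(\bot^n,e).
$$

Equality holds throughout if the selectors select $y$ and the root puts its contamination on their product. Call an assignment *invalid* if it is neither in $\{0,1\}^n$ nor equal to $\bot^n$. We have shown that every $P$ in the posterior satisfies

$$
P(\text{invalid})=0\qquad\text{and}\qquad\mathbb E_P(f)\le P(\bot^n). \tag{7}
$$

Moreover, the posterior contains the distribution $P_y$ with mass $1/(1+f(y))$ on $y$ and the rest on $\bot^n$.

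Let $T$ have error at most $\delta$ and binary product nodes. We may assume that $\delta\le1/60$. Let $\mathcal U$ be the set of product nodes with full scope. Then $P_{\mathbf w}=\sum_{v\in\mathcal U}\mu_{\mathbf w}(v)P^v_{\mathbf w}$, where $\mu_{\mathbf w}$ depends only on the sum nodes with full scope, and $P^v_{\mathbf w}$ only on the others. Let $M_v$ be the maximum expectation of $f$ at $v$. Since $f$ factorizes, Lemma 1 gives weights $\mathbf w^*$ that attain all these maxima. Let $\mathcal L=\{v\in\mathcal U:M_v\ge1/2\}$. We show that each $f(y)$ is close to some $M_v$.

Take $Q\in K(T)$ within $\delta$ of $P_y$. Write $Q=\sum_v\mu(v)Q^v$, where $\mu$ is a mixture of vectors $\mu_{\mathbf w}$ and $Q^v$ is a mixture of distributions $P^v_{\mathbf w}$.

Consider $v\notin\mathcal L$ and any weights. Let $a$ and $b$ be the probabilities with which the two children of $v$ agree with $y$. Then $ab\le M_v<1/2$. Exactly one child agrees with probability $a+b-2ab\ge2\sqrt{ab}-2ab\ge ab/2$, and in that case the outcome is neither $y$ nor $\bot^n$. Such outcomes have probability at most $\delta$ under $Q$. So the nodes outside $\mathcal L$ contribute at most $2\delta$ to $Q(y)$. Since $Q^v(y)\le M_v/f(y)$, we obtain

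$$
\sum_{v\in\mathcal L}\mu(v)\min\{1,M_v/f(y)\}\ge\frac1{1+f(y)}-3\delta. \tag{8}
$$

Next consider $Q^*=\sum_v\mu(v)P^v_{\mathbf w^*}$, which also lies in $K(T)$. For $v\in\mathcal L$, let $a$ and $b$ now be the probabilities under $\mathbf w^*$ that its children produce no $\bot$. Then $ab\ge M_v/3\ge1/6$, and so

$$
P^v_{\mathbf w^*}(\bot^n)\le1-b\le6a(1-b)\le6P^v_{\mathbf w^*}(\text{invalid}).
$$

As $Q^*$ is within $\delta$ of a distribution satisfying (7), we get $Q^*(\bot^n)\le1-\mu(\mathcal L)+6\delta$ and $\mathbb E_{Q^*}(f)\le Q^*(\bot^n)+4\delta$. Therefore

$$
\sum_{v\in\mathcal L}\mu(v)(1+M_v)\le1+10\delta. \tag{9}
$$

Multiply (8) by $1+f(y)$ and subtract it from (9). The coefficient of $\mu(v)$ becomes $M_v-f(y)$ if $M_v\ge f(y)$, and $1-M_v/f(y)$ otherwise. Hence

$$
\tfrac13\sum_{v\in\mathcal L}\mu(v)\,|M_v-f(y)|\le22\delta.
$$

By (8), $\mu(\mathcal L)\ge1/5$. So some $v$ has $|M_v-f(y)|\le330\delta$.

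Finally, every $t\in[1,2]$ is within $2^{1-n}$ of some $f(y)$. To see this, go through $i=1,\dots,n$ and divide the current number by $1+2^{-i}$ whenever the quotient is at least 1. After step $i$, the number lies in $[1,1+2^{-i}]$. Thus the intervals of radius $330\delta+2^{1-n}$ around the numbers $M_v$ cover $[1,2]$, and $|\mathcal U|\ge1/(660\delta+2^{2-n})$. □

If sharing is allowed, one observed bit produces the same posterior. In the selector of $X_i$, for $i<n$, replace the leaf $[E_i=1]$ by the modified selector of $X_{i+1}$. Replace $[E_i=0]$ by a product of indicators setting $X_{i+1},\dots,X_n,E_n$ to 0. The first selector then plays the role of the product of all of them. Only $E_n$ remains as evidence, and the size stays $O(n)$ if these products share their suffixes.

Theorem 2 forces a dependence on $1/\delta$ that is at least linear. A polynomial dependence suffices for all tree-shaped networks. We make one copy of each node for each approximate value of the likelihood below it. Geometric rounding was used by Mauá et al. [11] to approximate a given inference in credal networks; here it yields a network for the whole posterior.

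**Theorem 3.** *Let $S$ be a tree-shaped CSPN of size $s$, let $e$ have lower probability $p>0$, and let $\delta\in(0,1)$. There is a CSPN $T$ with error at most $\delta$ and size $O(s^5\delta^{-2}\log^2(2/(\delta p)))$. If the local sets of $S$ are given by linear inequalities, then those of $T$ are given by polynomially many linear inequalities.*

*Proof.* Make the product nodes binary, and let $s$ be the new size. Put $\eta=\delta/(2s)$ and $z_k=(1+\eta)^{-k}$ for integers $k\ge0$. Let $\zeta$ be the largest $z_k$ not exceeding $\delta p/2$.

Give the leaves of evidence variables value 1 if they agree with $e$, and value $\zeta$ otherwise. Each node $v$ then computes a vector $q^v_{\mathbf w}$, indexed by the assignments to the unobserved variables in its scope. Its total mass lies in $[\zeta^s,1]$. Let $\mathcal Q_v$ be the convex hull of these vectors. At the root, $q_{\mathbf w}$ is $P_{\mathbf w}(\cdot,e)$ plus a nonnegative vector of mass at most $\zeta$. After normalization, the two are within distance $\zeta/p\le\delta/2$, and the same holds for their convex combinations.

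We create nodes $(v,k)$ for $0\le k\le G=s+\lceil s\ln(1/\zeta)/\ln(1+\eta)\rceil$, working upward.

- A leaf has one copy, at the level $k$ for which $z_k$ is its mass.
- If $v$ is the product of $v'$ and $v''$, then $(v,k)$ is a sum node with unrestricted weights. Its children are the products $(v',k')\times(v'',k'')$ with $k'+k''=k$.
- If $v$ is a sum node, then $(v,k)$ is a sum of all copies $(j,l)$ of its children. Its local set consists of the vectors $\omega_{jl}=m_{jl}z_l/z$ for which

$$
m\ge0,\qquad\Big(\sum_lm_{jl}\Big)_j\in\mathcal C_v,\qquad z=\sum_{j,l}m_{jl}z_l\in[z_k,(1+\eta)z_k].
$$

We omit sum nodes with no children or with an empty local set. Copies with no unobserved variable in their scope compute the constant 1, and are deleted at the end. The root of $T$ is a sum of the copies of the original root, with unrestricted weights. The size is $O(sG^2)$, as claimed.

The local set in the third case is a linear-fractional image of a compact convex set, so it is compact and convex. We have $1/z=\sum_{j,l}\omega_{jl}/z_l$ and $m_{jl}=z\,\omega_{jl}/z_l$. Hence each linear inequality on $m$ becomes linear in $\omega$ after division by $z$.

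Let $s_v$ be the number of sum nodes in the subnetwork rooted at $v$. Say that a distribution $R$ at $(v,k)$ *matches* a vector $q$ if, entrywise,

$$
z_kR\le q\le(1+\eta)^{s_v}z_kR.
$$

Matching is preserved by products. It is also preserved by sums: if $R_{jl}$ matches $q_{jl}$ whenever $m_{jl}>0$, then $\sum\omega_{jl}R_{jl}$ matches $\sum m_{jl}q_{jl}$.

By induction, every distribution produced at $(v,k)$ matches some member of $\mathcal Q_v$. This step uses the tree shape. Distinct children share no weights, so products of members of their sets $\mathcal Q_j$ lie in $\mathcal Q_v$, as do combinations with coefficients in $\mathcal C_v$.

Conversely, fix $\mathbf w$. Working upward, we choose a level $k(v)$ and weights at $(v,k(v))$ so that its distribution matches $q^v_{\mathbf w}$. At a product node, add the levels of the children and put all weight on the corresponding product. At a sum node, put $m_{j,k(j)}=w_{vj}$ and round $z$ down to the grid. Matching forces $z_{k(v)}\ge\zeta^s(1+\eta)^{-s}$, so $k(v)\le G$.

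If $R$ matches $q$, then the normalization of $q$ is at least $(1+\eta)^{-s}R$ entrywise. It is therefore within $\eta s=\delta/2$ of $R$. Thus each distribution of $T$ is within $\delta$ of $K(S|e)$, and each $P_{\mathbf w}(\cdot|e)$ is within $\delta$ of $K(T)$. Both statements extend to convex hulls. □

## 6. Tree-Shaped Posteriors

The network of Theorem 3 is not tree-shaped, whereas the polynomial-time algorithms of [10] for conditional expectations and classification need a tree. The next result shows that sharing cannot be avoided.

**Theorem 4.** *For all large even $n$ there is a tree-shaped ε-contaminated SPN of size $O(n^2)$, with evidence $e$, such that every tree-shaped CSPN with error at most $1/1000$ has size at least $2^{2n/5}$. The network has $4n$ binary variables and one variable with $2n+1$ values.*

The example is a chain that produces a binary string and may stop along the way. In the posterior, a string can be completed only if enough probability goes to stopping at the positions where it has a 1. In a small tree, one can change the completed strings while leaving all stopping probabilities as they were. The proof is given in Appendix A.

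A precise SPN of polynomial size is always equivalent to a tree of quasi-polynomial size [14, 16]. Theorems 3 and 4 show that this does not extend to CSPNs, even approximately.

**Corollary 2.** *There are CSPNs of size $n^{O(1)}$ whose credal sets are not within distance $1/2000$ of that of any tree-shaped CSPN of size less than $2^{2n/5}$.*

*Proof.* The example in Appendix A has $\log(1/p)=O(n\log n)$. Apply Theorem 3 to it with $\delta=1/2000$, and use the triangle inequality. □

## 7. Conclusion

We have shown that credal sum-product networks cannot be conditioned without an exponential increase in size. In the worst case, no network of subexponential size improves by a constant on the trivial error of 1/2, and every such outer approximation is almost vacuous about some event on a constant number of variables. Thus the unconditional algorithm of [10] cannot be extended to conditional queries by recompiling the model. Tree-shaped networks admit a polynomial-size approximation, but in general this requires giving up both exactness and the tree shape.

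Under the evidence, a selector behaves as a sum node whose weights need not add up to one. Our examples therefore also show that local normalization, which costs nothing for precise SPNs [13], can have exponential cost for credal ones.

Some questions remain. For tree-shaped networks, the dependence on the error lies between $1/\delta$ and roughly $1/\delta^2$. We have not optimized the constant in Theorem 4. Finally, the evidence in our examples has exponentially small lower probability, and we do not know the cost of conditioning when that probability is bounded below by a constant.

## Appendix A. Proof of the lower bound for tree-shaped posteriors

*Proof of Theorem 4.* The unobserved variables are binary $X_1,\dots,X_{2n}$ and a variable $Z\in\{0,\dots,2n\}$. Put $\Lambda=n^2$. Give $X_j$ a selector with caps $c_j$, where

$$
(c_j(0),c_j(1),\alpha_j)=\begin{cases}(\epsilon/\Lambda,\ \epsilon,\ 1/\Lambda)&\text{for odd }j,\\(\epsilon,\ \epsilon/\Lambda,\ 2/(n\Lambda))&\text{for even }j.\end{cases}
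$$

Define $\theta_{2n},\dots,\theta_1\in(0,1)$, in this order, by

$$
\theta_j=\alpha_j\prod_{i\ge j}(1-\theta_i)\,c_i(0).
$$

Then $\theta_j\le1/\Lambda\le1-\epsilon$ for large $n$.

Let $S_{2n+1}=[Z=0]$. For $j\le2n$, let $S_j$ be a sum node with two children. The *stopping* child has nominal weight $\theta_j/(1-\epsilon)$. It is a product of indicators setting $Z=j$, and $X_i=0$ and $E_i=1$ for all $i\ge j$. The other child is the product of the selector of $X_j$ and $S_{j+1}$. The network $S=S_1$ is tree-shaped and has size $O(n^2)$. Also, $p\ge\theta_1\ge2^{-O(n\log n)}$.

*The posterior.* Put $\rho_j(x)=\alpha_j\prod_{i\ge j}c_i(0)/c_i(x_i)$. Let $w_i\ge\theta_i$ be the stopping weights, let $q_i$ be the vectors of the selectors, and let $D_j=\prod_{i<j}(1-w_i)|q_i|$. By (1),

$$
\sum_x\rho_j(x)P_{\mathbf w}(x,Z=0,e)\le D_j\,\alpha_j\prod_{i\ge j}(1-w_i)c_i(0)\le D_j\theta_j\le D_jw_j=P_{\mathbf w}(Z=j,e). \tag{A.1}
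$$

Equality holds throughout when $w_i=\theta_i$ for all $i$ and every selector selects a value. Writing $d_t(x)=\sum_{r\ge t}(x_{2r}-x_{2r-1})$, we have

$$
\rho_{2t-1}(x)=\Lambda^{d_t(x)-1},\qquad\rho_{2t}(x)=\frac2n\,\Lambda^{x_{2t}+d_{t+1}(x)-1}.
$$

Let $\mathcal Y\subseteq\{0,1\}^n$ be a maximal set of strings with $n/2$ ones and pairwise Hamming distances above $n/10$. A ball of radius $n/10$ has at most $2^{0.47n}$ points. Hence $|\mathcal Y|\ge\binom n{n/2}2^{-0.47n}\ge2^{n/2}$ for large $n$. For $y\in\mathcal Y$, put

$$
x(y)=(y_1,y_1,\dots,y_n,y_n),\qquad F_y=\{1,3,\dots,2n-1\}\cup\{2t:y_t=0\}.
$$

The numbers $\rho_j(x(y))$ add up to $(n+1)/\Lambda$ over $j\in F_y$, and to 1 over the other $j\ge1$. By the equality case of (A.1), the posterior contains a distribution $P_y$ with

$$
P_y(x(y),Z=0)=P_y(Z=0)\ge\frac12-\frac1n,\qquad P_y(Z\in F_y)\le\frac1n. \tag{A.2}
$$

Define the linear function

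$$
g_y(x)=n\sum_{t=1}^n2^t(x_{2t}-x_{2t-1})+\sum_{t:\,y_t=0}x_{2t}.
$$

For $y'\in\mathcal Y\setminus\{y\}$, the value $g_y(x(y'))$ is half the Hamming distance between $y$ and $y'$, so it is at least $n/20$. Let $H_y$ be the event that $Z=0$ and $g_y(X)\ge n/20$.

We claim that $g_y(x)\ge n/20$ implies $\sum_{j\in F_y}\rho_j(x)\ge1/10$. Suppose first that $x_{2t}\ne x_{2t-1}$ for some $t$, and take the largest such $t$. If $x_{2t}<x_{2t-1}$, then $g_y(x)\le-2n+n<0$, which is excluded. So $d_t(x)=1$ and $\rho_{2t-1}(x)=1$. If there is no such $t$, then at least $n/20$ indices have $y_t=0$ and $x_{2t}=1$, and each contributes $\rho_{2t}(x)=2/n$. This proves the claim. Summing (A.1) over $F_y$ now gives

$$
P(H_y)\le10\,P(Z\in F_y)\qquad\text{for all }P\in K(S|e). \tag{A.3}
$$

*The approximating tree.* Suppose that $T$ is tree-shaped, has error at most $\delta=1/1000$, and has size less than $2^{2n/5}$. A *route* is a path from the root to an indicator of $Z$. It is determined by its last arc, so there are at most $|T|$ routes.

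The *side nodes* of a route are the children of its product nodes that are not on the route. Their scopes partition $\{X_1,\dots,X_{2n}\}$, so a route has at most $2n$ of them. Distinct side nodes, whether of the same route or not, have no sum node in common among themselves and their descendants.

To sample from $T$, one first draws a route, which fixes $Z$, and then samples its side nodes independently. The distribution of the route depends only on the weights of nodes with $Z$ in their scope.

For a side node $v$, abbreviate $V_v(x(y))$ to $V_v(y)$, and define the *level* $\ell_v(y)=\lfloor-n\ln V_v(y)\rfloor$, possibly infinite. For a route $\pi$ ending at $[Z=0]$, let $V_\pi(y)$ be the product of $V_v(y)$ over its side nodes. Call $\pi$ *good* for $y$ if $V_\pi(y)\ge\exp(-1/100)$.

On a good route, the levels of $y$ are nonnegative integers with sum at most $n/100$. The number of such level vectors is at most

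$$
\binom{2n+\lfloor n/100\rfloor}{\lfloor n/100\rfloor}\le(201\exp(1))^{n/100}\le2^{n/10}.
$$

So there are fewer than $2^{n/2}\le|\mathcal Y|$ pairs of a route and such a vector. Discard each string that is the only one realizing some pair. At least one string $y$ remains. On every route that is good for $y$, some other member of $\mathcal Y$ has the same levels as $y$. Fix this $y$.

Take $Q\in K(T)$ within $\delta$ of $P_y$. It is a mixture over choices of weights; let $\mu$ be the resulting distribution of the route. With sums ranging over the routes that end at $[Z=0]$, (A.2) gives

$$
\sum_\pi\mu(\pi)V_\pi(y)\ge Q(x(y),Z=0)\ge\max\Big\{\sum_\pi\mu(\pi)-\delta,\ \frac12-\frac1n-\delta\Big\}.
$$

Thus $\sum_\pi\mu(\pi)(1-V_\pi(y))\le\delta$. The routes in this sum that are not good have total mass at most $\delta/(1-\exp(-1/100))\le101\delta$. Consequently,

$$
\sum_{\pi\text{ good}}\mu(\pi)V_\pi(y)\ge\frac12-\frac1n-102\delta. \tag{A.4}
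$$

*Changing the side nodes.* For each side node $v$, let $g^v_y$ consist of the terms of $g_y$ on the variables in its scope. Among the strings of $\mathcal Y$ with the same level as $y$ at $v$, choose $y^v$ to maximize $g^v_y(x(y^v))$. Reset the weights in the subnetwork of $v$ so that it attains $V_v(y^v)$. These choices do not interfere with one another. Making them in every component of $Q$ yields $Q^*\in K(T)$ with the same distribution of routes. In particular,

$$
Q^*(Z\in F_y)=Q(Z\in F_y)\le\delta+1/n.
$$

Let $\pi$ be good, and let $h$ be the assignment that agrees with $x(y^v)$ on the scope of each of its side nodes $v$. Equal levels imply $V_v(y^v)\ge\exp(-1/n)V_v(y)$. So, given $\pi$, the new weights produce $h$ with probability at least $\exp(-2)V_\pi(y)$. Moreover, some $y'\ne y$ has the same levels as $y$ at all side nodes of $\pi$, and hence

$$
g_y(h)=\sum_vg^v_y(x(y^v))\ge\sum_vg^v_y(x(y'))=g_y(x(y'))\ge n/20.
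$$

By (A.4), for large $n$,

$$
Q^*(H_y)\ge\exp(-2)\Big(\frac12-\frac1n-102\delta\Big)>0.05.
$$

Every distribution $P$ within $\delta$ of $Q^*$ therefore has $P(H_y)>0.049$ and $P(Z\in F_y)\le0.002+1/n$. For large $n$, this violates (A.3). So no member of the posterior is within $\delta$ of $Q^*$, a contradiction. □
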